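# AN ε-APPROXIMATION SCHEME FOR MINIMUM INEQUALITY RESOURCE ALLOCATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** An integer resource is to be divided among $n$ activities so that their profits are as equal as possible. Earlier algorithms minimize the range of the profits, or approximate their minimum variance. We treat every measure of inequality that is Schur-convex, translation invariant and positively homogeneous. Two models are considered: (I) increasing linear profits on the integer bases of a bounded submodular system, and (II) arbitrary nondecreasing profits with a fixed total resource and individual bounds.

In both models, for each fixed $\epsilon$, we compute in polynomial time a list of $L\,n^{O(1/\sqrt\epsilon)}$ allocations, where $L$ is the input size, that contains an $\epsilon$-approximate solution for every such measure. The running time in model (I) is $2^{\mathrm{poly}(1/\epsilon)}n^{O(1/\sqrt\epsilon)}\mathrm{poly}(L)$. The order of the exponent of $n$ is optimal. For small $\epsilon$ and large $n$, the list may need $n^{\Omega(1/\sqrt\epsilon)}$ members, and a single measure given by an oracle may need as many evaluations. Finally, for the Gini mean difference in model (I), we give a scheme running in $2^{O(1/\sqrt\epsilon)}\mathrm{poly}(L)$ time, whose exponent is of optimal order under the gap exponential time hypothesis.

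## 1 Introduction

Katoh, Ibaraki and Mine [19] showed how to divide an integer resource among activities so as to minimize the difference between the largest and the smallest profit. Fujishige, Katoh and Ichimori [11] did the same under submodular constraints. Katoh [18] took the variance of the profits as the objective, and obtained a fully polynomial time approximation scheme (FPAS) for linear profits and for certain power functions.

Each of these methods depends on its objective being a function of two quantities: the two extreme profits, or the first two moments. Many standard measures of unfairness, such as the Gini mean difference, have no such form. We ask whether fair allocation is tractable independently of the choice of measure.

Let $E$ be a set of $n\ge2$ activities and let $S\subset Z^E$ be the nonempty set of feasible allocations. An allocation $x$ yields the profit vector $h(x)=(h_e(x(e)):e\in E)$. The problem is

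$$P_\rho:\quad \text{minimize }\{\rho(h(x))\mid x\in S\}. \tag{1}$$

Here $\rho$ is an *inequality measure*, by which we mean a nonnegative function on $R^E$ with three properties.

* It is Schur-convex. That is, it is symmetric and does not increase when two profits are moved closer together with their sum unchanged.
* It does not change when one constant is added to all profits.
* It satisfies $\rho(\alpha y)=\alpha\rho(y)$ for $\alpha>0$.

Convexity is not required. Examples are the range, the standard deviation, the mean absolute deviation, the Gini mean difference, and all convex fairness measures of Tsang and Shehadeh [26]. A solution is *$\epsilon$-approximate* if its value is at most $1+\epsilon$ times the optimum. We consider two models.

**(I)** $S$ is the set of integer bases of a submodular system $(2^E,f)$, and $h_e(t)=a_et+b_e$ with $a_e>0$.

**(II)** $S=\{x\in Z^E\mid \sum_e x(e)=c,\ l\le x\le u\}$, and each $h_e$ is an arbitrary nondecreasing function.

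We shall approximate the Lorenz curves themselves. For $y\in R^E$, let $\mu(y)$ be its mean, write $t_+=\max(t,0)$, and put

$$\Lambda_k(y)=(\text{sum of the $k$ largest entries of }y)-k\mu(y),\qquad A(y)=\sum_e (y_e-\mu(y))_+. \tag{2}$$

Up to sign and normalization, the numbers $\Lambda_k(y)$ form the absolute Lorenz curve of $y$ [22]. Call $X\subseteq S$ an *$\epsilon$-cover* if for every $x^*\in S$ there is $x\in X$ such that $y=h(x)$ and $y^*=h(x^*)$ satisfy

$$\Lambda_k(y)\le(1+\epsilon)\Lambda_k(y^*)\quad(1\le k<n),\qquad |\mu(y)-\mu(y^*)|\le \epsilon A(y^*)/n. \tag{3}$$

An $\epsilon$-cover contains an $\epsilon$-approximate solution of $P_\rho$ for every $\rho$.

Our main result, Theorem 6.1, constructs an $\epsilon$-cover with $L\,n^{O(1/\sqrt\epsilon)}$ members, where $L$ is the input size. The time is $2^{\mathrm{poly}(1/\epsilon)}n^{O(1/\sqrt\epsilon)}\mathrm{poly}(L)$ in model (I) and $(n/\epsilon)^{O(1/\epsilon)}\mathrm{poly}(L)$ in model (II). Thus every inequality measure that can be evaluated in polynomial time has a polynomial time approximation scheme in both models.

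We then prove, with no complexity assumption, that the order $1/\sqrt\epsilon$ of the exponent is optimal for the size of the cover in both models. It is also optimal for the running time in model (I) when $\rho$ is given by an oracle. For the running time in model (II), a gap between $1/\sqrt\epsilon$ and $1/\epsilon$ remains. For the Gini mean difference in model (I) we obtain a faster scheme and a matching conditional lower bound.

Let us compare these results with earlier work. When every $h_e$ is the identity, a single integer base is optimal for all measures; see Tamir [25] and Frank and Murota [9]. Section 7 shows how badly this fails for general linear profits. The methods of [26] for convex fairness measures, and of Pretolani [24] for the population-weighted Gini index in apportionment, give no polynomial time bound for integer allocations.

The closest approximation results concern monotone symmetric norms. Chakrabarty and Swamy [4] enumerate $n^{O(1/\epsilon)}$ approximate profiles of the optimal vector and obtain constant factors for load balancing and clustering. Deng, Li and Rabani [6] give an approximation scheme under one linear constraint, and further problems are treated in [5]. Gupta, Moondra and Singh [15] show that $n^{O(1/\epsilon)}$ solutions serving all such norms always exist, and that $n^{\Omega(1/\log\log n)}$ may be needed. These results bound the size of a vector, and an error that is small relative to the profits can be arbitrarily large relative to their inequality. To obtain (3) we must control the upper tail, the lower tail and the mean together, while keeping exact feasibility.

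We take from [18] the use of the minimax value to locate the mean, and from [4] the plan of guessing a profile and imposing threshold constraints. Guessing the large contributions before rounding a linear program is standard; see, e.g., [13]. Other borrowed tools are credited where they occur.

Section 2 collects assumptions and known facts. Section 3 introduces a parametric problem, Section 4 chooses its parameters, and Section 5 states the scheme. Section 6 solves the parametric problem in the two models. Section 7 proves the lower bounds, and Section 8 treats the Gini mean difference.

## 2 Assumptions and Basic Concepts

In model (I), $f$ is an integer-valued submodular function with $f(\emptyset)=0$, given by an evaluation oracle. The set $S$ consists of the integer points of the base polytope

$$B=\{x\in R^E\mid x(Y)\le f(Y)\ (Y\subseteq E),\ x(E)=f(E)\},$$

where $x(Y)=\sum_{e\in Y}x(e)$. In model (II), the functions $h_e$ are given by oracles. All data are rational. We are given a bound $L\ge n$ on the encoding length of every input number and oracle answer. Feasible profits then have $O(L)$ bits, so a nonzero $A(h(x))$ lies between $2^{-O(L)}$ and $2^{O(L)}$. Throughout, $0<\epsilon<1$.

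We use the following known facts.

**(F1)** In both models, the value $v=\min_{x\in S}\max_e h_e(x(e))$ and an allocation $x^\circ$ minimizing the range of the profits can be computed in polynomial time [11], [17], [19].

**(F2)** Linear programs with the constraint $x\in B$ and polynomially many further variables and constraints are solvable in polynomial time [14]. So is the minimization of a separable convex function over the integer points of $B$ [10], [16].

**(F3)** Consider a network with integer lower and upper bounds on its arcs, whose nodes include a root and the elements of $E$. Require the vector of net inflows at $E$ to lie in a given integer translate of $B$, and require conservation at all nodes other than these and the root. If a real flow meets the requirements, then so does an integer flow, and one can be found in polynomial time. This is the integrality theorem for submodular flows [8], [10].

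The next lemma is assumption (A2) of [18].

**Lemma 2.1** *Every $x\in S$ satisfies $\min_e h_e(x(e))\le v\le\max_e h_e(x(e))$.*

**Proof.** The second inequality holds by definition. Let $x'$ attain $v$. If all profits of $x$ exceeded $v$, monotonicity would give $x(e)>x'(e)$ for all $e$. This is impossible because $x(E)=x'(E)$. □

A vector $y$ is *majorized* by $y'$ if $\mu(y)=\mu(y')$ and $\Lambda_k(y)\le\Lambda_k(y')$ for all $k$. In that case $-y$ is majorized by $-y'$, and every Schur-convex function is no larger at $y$ than at $y'$ [21]. We write $y-t$ for the result of subtracting the scalar $t$ from every entry. Comparing $y-\mu(y)$ with $\alpha(y'-\mu(y'))$ shows, for $\alpha>0$, that

$$\Lambda_k(y)\le\alpha\Lambda_k(y')\text{ for all }k\quad\Longrightarrow\quad\rho(y)\le\alpha\rho(y'). \tag{4}$$

Let $T_k(y)$ be the sum of the $k$ largest of the numbers $(y_e)_+$, and let $U(y,t)=\sum_e(y_e-t)_+$. Then

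$$U(y,t)=\max_{0\le k\le n}\{T_k(y)-kt\}\qquad(t\ge0). \tag{5}$$

Changing each entry of $y$ by at most $\theta$ changes $T_k(y)$ by at most $k\theta$.

A *profile* is a vector $z$ with $z_1\ge\dots\ge z_n\ge0$ and $z_1>0$. We write $Z_k=z_1+\dots+z_k$, and call $0,z_1,\dots,z_n$ its *test points*. We have

$$U(z,0)=Z_n,\qquad U(z,z_k)=Z_k-kz_k. \tag{6}$$

By (5), if $T_k(y)\le Z_k$ for all $k$, then $U(y,t)\le U(z,t)$ for all $t\ge0$.

## 3 Relationship between $P_\rho$ and a Parametric Problem

Fix $\eta=1/\lceil22/\epsilon\rceil$ and $\kappa=1+\eta$. A *parameter* $\lambda=(m,\theta,z^+,z^-)$ consists of a centre $m$, a tolerance $\theta>0$ and two profiles. Put $\bar Z=Z_n^++Z_n^-$. A statement containing $\pm$ is meant for both signs.

An allocation with profit vector $y$ *fits* $\lambda$ if

$$T_k(\pm(y-m))\le Z_k^\pm\quad(1\le k\le n),\qquad |\mu(y)-m|\le\theta. \tag{7}$$

It *nearly fits* $\lambda$ if

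$$T_k(\pm(y-m))\le(1+4\eta)Z_k^\pm+k\theta\quad(1\le k\le n),\qquad |\mu(y)-m|\le3\theta+4\eta\bar Z/n. \tag{8}$$

The parametric problem is the following.

$P(\lambda)$: If some allocation in $S$ fits $\lambda$, return one that nearly fits $\lambda$. Otherwise return any member of $S$, or nothing.

For the rest of this section, fix $x^*\in S$ whose profit vector $y^*$ is not constant. Write $\mu^*=\mu(y^*)$, $A=A(y^*)$ and $\tau_k^\pm=T_k(\pm(y^*-\mu^*))$. The sequences $\tau^\pm$ are concave and nondecreasing, with $\tau_0^\pm=0$ and $\tau_n^\pm=A$. Hence

$$kA/n\le\tau_k^\pm\le A. \tag{9}$$

**Lemma 3.1** *Let $\alpha,\beta\ge0$. If $T_k(\pm(y-\mu^*))\le(1+\alpha)\tau_k^\pm$ for all $k$, and $|\mu(y)-\mu^*|\le\beta A/n$, then $\Lambda_k(y)\le(1+\alpha+\beta)\Lambda_k(y^*)$ for all $k$.*

**Proof.** Translate both vectors so that $\mu^*=0$. If the $k$th largest entry of $y^*$ is nonnegative, then $\Lambda_k(y^*)=\tau_k^+$, and (9) gives

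$$\Lambda_k(y)\le T_k(y)+k|\mu(y)|\le(1+\alpha+\beta)\tau_k^+.$$

Otherwise the $n-k$ largest entries of $-y^*$ are positive. Apply the same argument to $-y$, $-y^*$ and $n-k$, using the identity $\Lambda_k(y)=\Lambda_{n-k}(-y)$. □

**Lemma 3.2** *Suppose that $\lambda$ satisfies*

$$|m-\mu^*|\le\theta\le\eta A/n,\qquad T_k(\pm(y^*-m))\le Z_k^\pm\le\kappa\,T_k(\pm(y^*-m))\quad(1\le k\le n). \tag{10}$$

*Then $x^*$ fits $\lambda$, and every allocation that nearly fits $\lambda$ satisfies (3).*

**Proof.** The first assertion is immediate. By (9), $k\theta\le\eta\tau_k^\pm$. Therefore

$$(1-\eta)\tau_k^\pm\le T_k(\pm(y^*-m))\le\kappa\tau_k^\pm, \tag{11}$$

and $Z_k^\pm\le\kappa^2\tau_k^\pm$. If $y$ satisfies (8), then, since $\eta\le1/22$,

$$T_k(\pm(y-\mu^*))\le(1+4\eta)\kappa^2\tau_k^\pm+2k\theta\le(1+9\eta)\tau_k^\pm,$$

$$|\mu(y)-\mu^*|\le4\theta+8\eta\kappa^2A/n\le13\eta A/n.$$

Now Lemma 3.1 and $22\eta\le\epsilon$ give (3). □

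## 4 The Choice of Parameters

We need a short list of profiles that contains one satisfying (10). Approximating the sorted entries, as in [4], gives the exponent $1/\epsilon$. Their partial sums are concave, and concave functions are cheaper to approximate. The following lemma is a constructive form of Bronshtein's entropy bound [3].

**Lemma 4.1** *For an integer $r\ge1$, one can list $2^{O(r)}$ functions in $2^{O(r)}$ time with the following property. For each concave $g:[0,1]\to[1,4]$ whose slopes lie in $[0,2]$, some listed $\tilde g$ satisfies $g\le\tilde g\le g+2/r^2$.*

**Proof.** For $-1\le t\le1$, define

$$H(t)=\max_{0\le s\le1}\{g(s)-(s-t)^2\}.$$

The maximand is jointly concave, so $H$ is concave. Moreover $H$ is $4$-Lipschitz and takes values in $[0,4]$. Put $H_j=\lceil r^2H(j/r)\rceil$ for $-r\le j\le r$, and

$$\tilde g(s)=\min_j\{H_j/r^2+(s-j/r)^2\}.$$

Clearly $\tilde g\ge g$. Let $\sigma\in[0,2]$ be a supergradient of $g$ at $s$. Then $H(t)\le g(s)+\sigma(t-s)+\sigma^2/4$, that is,

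$$H(t)+(s-t)^2\le g(s)+(t-s+\sigma/2)^2.$$

Taking for $t$ the grid point nearest to $s-\sigma/2$ gives $\tilde g(s)\le g(s)+2/r^2$.

It remains to count. The differences $d_j=H_{j+1}-H_j$ satisfy $|d_j|\le4r+1$ and $d_{j+1}\le d_j+2$. Thus $(d_j-2j)$ is a nonincreasing sequence of $2r$ integers of magnitude $O(r)$. There are $2^{O(r)}$ such sequences and $4r^2+1$ values of $H_0$, and we list them all. □

**Lemma 4.2** *Given $\beta>0$, one can list $n^{O(1/\sqrt\eta)}$ profiles, all with $z_1\le4\beta$, with the following property. Whenever $\beta\le T_1(y)<2\beta$, some listed profile satisfies $T_k(y)\le Z_k\le\kappa T_k(y)$ for all $k$. The listing takes $n^{O(1/\sqrt\eta)}$ arithmetic operations.*

**Proof.** Extend $k\mapsto T_k(y)$ to a function $T$ on $[0,\infty)$ that is linear between integers and constant beyond $n$. It is concave and nondecreasing, and $T(0)=0$. For $0\le j<\lceil\log_2n\rceil$, let $\beta_j$ be the number of the form $2^i\beta$ with $\beta_j\le T(2^j)<2\beta_j$. Then $\beta_0=\beta$ and $\beta_{j+1}\in\{\beta_j,2\beta_j\}$, so there are $O(n)$ possible sequences $(\beta_j)$.

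Each function $s\mapsto T(2^j(1+s))/\beta_j$ satisfies the hypotheses of Lemma 4.1. Take $r=\lceil\sqrt{2/\eta}\,\rceil$, and try every listed function for every $j$. This gives $n^{O(r)}$ sequences $(0,V_1,\dots,V_n)$, one of which satisfies $T(k)\le V_k\le\kappa T(k)$ for all $k$.

Replace each sequence by its least concave nondecreasing majorant $(Z_k)$. The inequalities persist, because $\kappa T$ is concave and nondecreasing. Finally take differences, and keep the results that are profiles with $z_1\le4\beta$. □

## 5 Description of the Approximation Scheme

**Procedure COVER**

**Input:** An instance of model (I) or (II), and $\epsilon$.

**Output:** An $\epsilon$-cover $X$.

**Step 1:** Compute $v$ and $x^\circ$, and set $X=\{x^\circ\}$.

**Step 2:** Generate all parameters $\lambda=(m,\theta,z^+,z^-)$ that arise from the following choices:

* a power of two $D$ between $2^{-O(L)}$ and $2^{O(L)}$, with $\theta=\eta D/n$;
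* a centre $m=v+i\theta$, with $i$ an integer and $|m-v|\le2D$;
* powers of two $\beta^+,\beta^-$ in $[D/(4n),4D]$;
* profiles $z^\pm$ from the lists of Lemma 4.2 for $\beta^\pm$.

**Step 3:** Solve $P(\lambda)$ for each of these parameters, add the allocations returned to $X$, and output $X$. □

**Theorem 5.1** *Procedure COVER outputs an $\epsilon$-cover. It solves $L\,n^{O(1/\sqrt\epsilon)}$ problems $P(\lambda)$, each with*

$$z_1^\pm/\theta\le16n/\eta. \tag{12}$$

**Proof.** There are $O(L)$ choices of $D$, $O(n/\eta)$ of $m$, and $O(\log^2n)$ of $\beta^\pm$. Lemma 4.2 now gives the count and (12).

Let $x^*\in S$. If $h(x^*)$ is constant, then so is $h(x^\circ)$, and both have the value $v$ by Lemma 2.1. In this case $x^\circ$ satisfies (3).

Otherwise choose $D$ with $D\le A<2D$. Every entry of $y^*$ is within $A$ of $\mu^*$, so Lemma 2.1 gives $|\mu^*-v|<2D$. Hence some generated centre has $|m-\mu^*|\le\theta\le\eta A/n$. By (9) and (11), the numbers $T_1(\pm(y^*-m))$ lie in $[D/(2n),4D]$. Thus suitable $\beta^\pm$ are generated, and Lemma 4.2 supplies profiles satisfying (10). Lemma 3.2 completes the proof. □

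## 6 Solving the Parametric Problem in Models (I) and (II)

We assume (12), and translate the profits so that $m=0$.

**Lemma 6.1** *In model (I), $P(\lambda)$ can be solved in $2^{\mathrm{poly}(1/\eta)}\mathrm{poly}(L)$ time.*

**Proof.** We relax the problem, classify the unit increments of resource, and round so as nearly to preserve the number of increments taken in each class. Only some of these numbers are guessed, never the activities that receive them. This keeps $\eta$ out of the exponent of $n$.

*The relaxation.* Let $l_e$ and $u_e$ be the least and greatest integers at which $h_e$ lies in $[-z_1^-,z_1^+]$. If there are none, no allocation fits. Call $e$ *fine* if $a_e\le\theta$, and *coarse* otherwise.

A *step* of a coarse activity $e$ is a pair $s=(e,i)$ with $l_e\le i<u_e$. Its interval is $I_s=[h_e(i),h_e(i+1)]$. By (12), there are $O(n^2/\eta)$ steps. For $t\ge0$, let $c_s^+(t)$ and $c_s^-(t)$ be the lengths of $I_s\cap(t,\infty)$ and $I_s\cap(-\infty,-t)$.

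Introduce real variables $x(e)$ and $w_s$ subject to

$$x\in B,\qquad l_e\le x(e)\le u_e,\qquad 0\le w_s\le1,\qquad x(e)=l_e+\sum_{s\text{ of }e}w_s\quad(e\text{ coarse}). \tag{13}$$

Define

$$F^+(t)=\sum_{e\text{ fine}}(h_e(x(e))-t)_++\sum_{e\text{ coarse}}(h_e(l_e)-t)_++\sum_sw_sc_s^+(t),$$

$$F^-(t)=\sum_{e\text{ fine}}(-h_e(x(e))-t)_++\sum_{e\text{ coarse}}(-h_e(u_e)-t)_++\sum_s(1-w_s)c_s^-(t).$$

For a step $s$ of $e$ we have $c_s^+(0)+c_s^-(0)=a_e$. The sum of $c_s^-(0)$ over the steps of $e$ is $(-h_e(l_e))_+-(-h_e(u_e))_+$. It follows that

$$F^+(0)-F^-(0)=\sum_eh_e(x(e)). \tag{14}$$

The steps of one activity have equal lengths, so $c_s^+(t)$ is nondecreasing and $c_s^-(t)$ is nonincreasing along them. Consequently,

$$U(\pm h(x),t)\le F^\pm(t)\qquad\text{if $w$ is a 0–1 vector}. \tag{15}$$

Equality holds if, within each activity, the steps with $w_s=1$ come first. An allocation that fits $\lambda$ therefore gives an integer solution of (13) and

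$$F^\pm(t)\le U(z^\pm,t)\ \text{ at the test points of }z^\pm,\qquad \Big|\sum_eh_e(x(e))\Big|\le n\theta. \tag{16}$$

*Rows and columns.* For a step with $c_s^+(0)>0$, put $p_s=c_s^+(0)$ and let $q_s$ be the right end of $I_s$. Then $0<p_s\le q_s\le z_1^+$, and

$$c_s^+(t)=\min\{p_s,(q_s-t)_+\}.$$

Say that a number $p$ has *level* $g$ if $\kappa^{-g-1}<p/z_1^+\le\kappa^{-g}$. If $p_s$ has level $g$ and $q_s$ has level $g'$, so that $0\le g'\le g$, place $s$ in *row* number $g(g+1)/2+g'+1$. We call this a row of level $g$. Any two steps $s,s'$ in it satisfy $p_{s'}\le\kappa p_s$ and $q_{s'}\le\kappa q_s$. Hence

$$c_{s'}^+(\kappa t)\le\kappa\,c_s^+(t),\qquad c_s^+(t)\le z_1^+\kappa^{-g}\qquad(t\ge0). \tag{17}$$

Steps with $c_s^+(0)=0$ go to row $\infty$. Define *columns* in the same way from $-I_s$ and $z_1^-$. Every step has a finite row number or a finite column number.

Rows and columns cross, so (F3) cannot preserve both kinds of totals directly. We use instead the following sets, for finite $i$ and $j$:

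* $R_i$ consists of the steps in row $i$ whose column number is at least $i$.
* $C_j$ consists of the steps in column $j$ whose row number exceeds $j$.
* $K_{ij}$ consists of the steps in row $i$ and column $j$.

The sets $R_i$ and $C_j$ partition the steps. The sets $K_{ij}$ are disjoint, and each lies within one part of this partition. Together they form a laminar family $\mathcal F$.

Row $i$ is the disjoint union of $R_i,K_{i1},\dots,K_{i,i-1}$, and column $j$ is the disjoint union of $C_j,K_{1j},\dots,K_{jj}$. In particular, a row or column of level $g$ is a disjoint union of at most $(g+2)^2$ members of $\mathcal F$.

*The guesses.* Choose $g_0=O(\eta^{-1}\log\eta^{-1})$ such that

$$\sum_{g\ge g_0}(g+2)^3\kappa^{-g}\le\eta. \tag{18}$$

Call a member of $\mathcal F$ *critical* if its indices are at most $g_0(g_0+1)/2$. The rows and columns of level below $g_0$ are disjoint unions of critical sets. For each critical set $K$, choose one of the conditions

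$$w(K)=\nu,\qquad w(K)=|K|-\nu,\qquad 1/\eta\le w(K)\le|K|-1/\eta, \tag{19}$$

where $\nu\in\{0,1,\dots,1/\eta\}$. There are $2^{\mathrm{poly}(1/\eta)}$ choices in all, and every 0–1 vector satisfies one of them.

For each choice, test (13), (16) and (19) by (F2), with auxiliary variables for the positive parts. If no choice is feasible, no allocation fits. Otherwise let $(x,w)$ be a feasible solution.

*Rounding.* Direct the tree representing $\mathcal F$ away from a root. For each step, add an arc from the lowest tree node containing it to its activity. For each fine activity, add an arc from the root to it.

Send $w(K)$ along the arc entering $K$, send $w_s$ along the arc of $s$, and send $x(e)-l_e$ along the arc of a fine $e$. The inflow at every activity is then $x(e)-l_e$. Bound each arc by the floor and the ceiling of its flow.

By (F3), we obtain an integer solution $(x',w')$ of (13) in which every $w'(K)$, and every fine $x'(e)$, is the floor or ceiling of its former value. In particular $x'\in S$. By (19),

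$$|w'(K)-w(K)|\le\eta\min\{w(K),\,|K|-w(K)\}\qquad(K\text{ critical}). \tag{20}$$

*The error.* Let $\hat x$ agree with $x$ on fine activities and with $x'$ on coarse ones, and put $\hat y=h(\hat x)$. Let $\hat F^\pm$ be the functions $F^\pm$ evaluated at $(\hat x,w')$. Relations (14) and (15) do not use the condition $x\in B$, so they hold for this pair.

Consider a row $Y$ of level $g$. We have $|w'(Y)-w(Y)|\le\eta w(Y)+\delta_g$, where $\delta_g=0$ for $g<g_0$ by (20), and $\delta_g=(g+2)^2$ for $g\ge g_0$. Bounding each term by the largest or the smallest one in the row, and using (17), gives

$$\sum_{s\in Y}w'_sc_s^+(\kappa t)\le\kappa^2\sum_{s\in Y}w_sc_s^+(t)+\delta_gz_1^+\kappa^{-g},$$

$$\sum_{s\in Y}w'_sc_s^+(0)\ge\frac{1-\eta}{\kappa}\sum_{s\in Y}w_sc_s^+(0)-\delta_gz_1^+\kappa^{-g}.$$

There are $g+1$ rows of level $g$, so by (18) the additive errors total at most $\eta z_1^+$. The other terms of $F^+$ are unchanged, nonnegative and nonincreasing in $t$. The same argument applies to columns, with $1-w$ in place of $w$. Therefore

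$$\hat F^\pm(\kappa t)\le\kappa^2F^\pm(t)+\eta z_1^\pm,\qquad |\hat F^\pm(0)-F^\pm(0)|\le3\eta F^\pm(0)+\eta z_1^\pm\le4\eta Z_n^\pm. \tag{21}$$

By (5), (6), (15), (16) and (21),

$$T_k(\pm\hat y)\le k\kappa z_k^\pm+\kappa^2(Z_k^\pm-kz_k^\pm)+\eta z_1^\pm\le(1+4\eta)Z_k^\pm.$$

By (14), (16) and (21), $|\sum_e\hat y_e|\le n\theta+4\eta\bar Z$. Finally, $h(x')$ differs from $\hat y$ by at most $\theta$ in each entry. Thus $x'$ satisfies (8). □

In model (II) the steps of an activity have unequal lengths, and (15) fails. We use the simpler form of $S$ instead.

**Lemma 6.2** *In model (II), $P(\lambda)$ can be solved in $(n/\eta)^{O(1/\eta)}\mathrm{poly}(L)$ time.*

**Proof.** Divide the real line into *classes*: the interval $[-\theta,\theta]$ with value $0$, the intervals $(\theta\kappa^i,\theta\kappa^{i+1}]$ with values $\theta\kappa^i$ for $i\ge0$, and their mirror images. Keep the classes that meet $[-z_1^-,z_1^+]$, and denote their values by $\gamma_1<\dots<\gamma_J$. By (12), $J=O(\eta^{-1}\log(n/\eta))$. If $t$ is in class $j$, then $\gamma_j$ lies between $0$ and $t$, and

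$$|t-\gamma_j|\le\theta+\eta|\gamma_j|. \tag{22}$$

The admissible integers at which $h_e$ lies in class $j$ form an interval $[l_{ej},u_{ej}]$, found by binary search. Discard the pair $(e,j)$ if this interval is empty.

*The relaxation.* Put $k_0=3/\eta$. For a fitting allocation, guess the $k_0$ activities of largest profit, the $k_0$ activities of smallest profit, and their classes. Fix these activities in their classes. Restrict all others to the classes from the highest one of the bottom group to the lowest one of the top group. If $n\le2k_0$, guess and fix the classes of all activities. There are $(n/\eta)^{O(1/\eta)}$ guesses.

For the remaining pairs introduce variables $w_{ej}\ge0$, and put $F^\pm(t)=\sum_{e,j}w_{ej}(\pm\gamma_j-t)_+$. Require

$$\sum_jw_{ej}=1\quad(e\in E),\qquad \sum_{e,j}l_{ej}w_{ej}\le c\le\sum_{e,j}u_{ej}w_{ej}, \tag{23}$$

$$F^\pm(t)\le U(z^\pm,t)\ \text{ at the test points of }z^\pm,\qquad |F^+(0)-F^-(0)|\le2n\theta+\eta\bar Z. \tag{24}$$

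By (7) and (22), a fitting allocation gives a solution for the correct guess. Let $w$ be a solution for any guess, and put $N_j=\sum_e\sum_{i\ge j}w_{ei}$.

*Rounding.* Regard $w$ as a flow in which each activity supplies one unit to the class nodes. An arc from class $j$ to class $j-1$ carries $N_j$, with node $0$ as the sink. Bound this arc by $\lfloor N_j\rfloor$ and $\lceil N_j\rceil$. By (23), two minimum cost flow computations give integer flows whose assignments $\pi,\pi'$ of activities to classes satisfy

$$\sum_el_{e,\pi(e)}\le c\le\sum_eu_{e,\pi'(e)}.$$

Decompose the difference of the two flows into conformal cycles carrying one unit each. Transform the first flow into the second by traversing these cycles in turn, one arc at a time, starting each cycle at a class node. Each activity with $\pi(e)\ne\pi'(e)$ is passed exactly once.

Whenever the traversal is at a class node, the current arc values define an assignment, and all arcs are within their bounds. Conservation at the class nodes fails by at most one unit of excess and one unit of deficit. Hence the number of activities assigned to classes $j,\dots,J$ differs from $N_j$ by at most $2$.

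Start with $x(e)=l_{e,\pi(e)}$. Move the coordinates one after another, in unit steps, to $u_{e,\pi'(e)}$. Take first the activities with $\pi(e)=\pi'(e)$, and then the others in the order of the traversal. The total starts at most $c$ and ends at least $c$, so it equals $c$ at some moment. That moment is found by examining the totals after each of the $n$ complete moves.

Let $x\in S$ be the allocation at that moment. At most one activity is in mid-move, and by monotonicity its class lies between $\pi(e)$ and $\pi'(e)$. Thus $x$ respects the guess, and the number of its profits in classes $j,\dots,J$ differs from $N_j$ by at most $3$.

*The error.* Let $\hat y$ be the vector of class values of $h(x)$. Then

$$U(\hat y,t)-F^+(t)=\int_t^\infty\Big(\#\{e\mid\hat y_e>s\}-\sum_{e,j:\ \gamma_j>s}w_{ej}\Big)\,ds.$$

This is zero if all activities are fixed. Otherwise let $\gamma$ be the lowest class value in the top group. The integrand is at most $3$ in absolute value, and it vanishes for $s\ge\gamma$, where only fixed activities count. The top group also gives $F^+(t)\ge k_0(\gamma-t)_+$. With the symmetric argument for the lower tail, we obtain

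$$|U(\pm\hat y,t)-F^\pm(t)|\le\eta F^\pm(t)\qquad(t\ge0).$$

By (5), (6) and (24), it follows that $T_k(\pm\hat y)\le\kappa Z_k^\pm$ and $|\sum_e\hat y_e|\le2n\theta+2\eta\bar Z$. Now (22) gives $T_k(\pm h(x))\le\kappa^2Z_k^\pm+k\theta$ and $|\sum_eh_e(x(e))|\le3n\theta+(2+\kappa)\eta\bar Z$. These imply (8). □

Theorem 5.1 and the two lemmas give the main result.

**Theorem 6.1** *In models (I) and (II), an $\epsilon$-cover with $L\,n^{O(1/\sqrt\epsilon)}$ members can be computed deterministically. The running time is $2^{\mathrm{poly}(1/\epsilon)}n^{O(1/\sqrt\epsilon)}\mathrm{poly}(L)$ in model (I), and $(n/\epsilon)^{O(1/\epsilon)}\mathrm{poly}(L)$ in model (II).* □

**Corollary 6.1** *For every inequality measure $\rho$, this cover contains an $\epsilon$-approximate solution of $P_\rho$. If all feasible profits are positive, it also contains an allocation minimizing $\rho/\mu$ within a factor $(1+\epsilon)/(1-\epsilon)$.*

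**Proof.** The first assertion follows from (3) and (4). For positive profits, $A(y^*)=\sum_e(\mu(y^*)-y_e^*)_+\le n\mu(y^*)$. Hence (3) also gives $\mu(y)\ge(1-\epsilon)\mu(y^*)$. □

The ratios $\rho/\mu$ include the Gini coefficient and the coefficient of variation. Condition (3) is unchanged when both vectors are negated, so model (II) may equally have all $h_e$ nonincreasing. This covers the inequality among states of the district sizes $p_e/x(e)$ in apportionment, where $p_e$ is a population and $x(e)\ge1$.

The two models cannot be merged unless P = NP. Given a set cover instance, let each element send one unit to a set containing it. The vectors of amounts received are the integer bases of the coverage function. Take $h_e(t)=\min(t,1)$, and add as many activities fixed at $0$ as there are sets. The inequality measure $\min_t\sum_e|y_e-t|$ then counts the sets used, and this is NP-hard to approximate within any constant factor [20].

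## 7 Lower Bounds

**Theorem 7.1** *Let $\epsilon\le1/400$ and $n\ge\epsilon^{-4}$. There is an instance with $n$ activities and $L=O(n)$, belonging to both models, with the following properties.*

*(i) A set containing an $\epsilon$-approximate solution for every convex inequality measure has $n^{\Omega(1/\sqrt\epsilon)}$ members. In particular, so does every $\epsilon$-cover.*

*(ii) Suppose that an algorithm has access to $\rho$ only through evaluations, and finds an $\epsilon$-approximate solution with probability at least $1/2$ for every inequality measure $\rho$, convex or not. Then it makes $n^{\Omega(1/\sqrt\epsilon)}$ evaluations in the worst case.*

**Proof.** Put $r=\lfloor1/(20\sqrt\epsilon)\rfloor$ and $J=\lfloor\log_4(\epsilon^2n)\rfloor$, so that $2^{rJ}=n^{\Omega(1/\sqrt\epsilon)}$. For $0\le j<J$, let $M_j=4^{J-j}$ and $\Delta_j=2^jM_j$.

*Layer* $j$ consists of $r$ groups, with centres $t=2^j(3r+3i+1)$ for $0\le i<r$. The group with centre $t$ has $2M_j$ *inner* activities of magnitude $t$, and $M_j$ *outer* activities of each of the magnitudes $t-2^j$ and $t+2^j$. Different groups occupy disjoint intervals of magnitudes, and layer $j$ lies in $[3r2^j,6r2^j)$.

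An activity of magnitude $a$ has $x(e)\in\{0,1\}$ and profit $a(2x(e)-1)$. The total resource is half the number of these activities. The magnitudes in layer $j$ sum to at most $24r^2\Delta_j$, so all magnitudes sum to at most $48r^24^J\le\epsilon n$.

Complete the instance to $n$ activities by adding ones with $h_e(t)=t$ and $x(e)$ fixed at $0$. A box intersected with a fixed-sum hyperplane is a base polytope, so the instance belongs to both models. Every feasible profit vector $y$ has $|\mu(y)|\le\epsilon$. Moreover, for $t\ge0$,

$$U(y,t)+U(-y,t)=\sum_e(|y_e|-t)_+\quad\text{does not depend on the allocation}. \tag{25}$$

Let $\sigma$ assign a sign to each group. Give that sign to the profits of its outer activities, and the opposite sign to those of its inner activities. This defines a feasible profit vector $y^\sigma$ of mean $0$.

Let $t$ be the centre of a group in layer $j$. That group contributes $\Delta_j$ or $0$ to $U(y^\sigma,t)$, according to its sign. Every other group contributes an amount independent of $\sigma$, because its magnitudes all lie on one side of $t$.

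Define the convex inequality measure

$$\rho_\sigma(y)=\max_{1\le k<n}\Lambda_k(y)/\Lambda_k(y^\sigma).$$

Its optimal value is at most $1$. We claim that a feasible $y$ satisfies $\rho_\sigma(y)\le1+\epsilon$ for at most one $\sigma$.

If this inequality holds, then $y$ is majorized by $(1+\epsilon)y^\sigma+\mu(y)$. At a centre $t$ in layer $j$, we therefore have

$$U(y,t)\le\sum_e\big((1+\epsilon)y_e^\sigma+\epsilon-t\big)_+.$$

Terms with $y_e^\sigma<t/2$ vanish. Each other term exceeds $(y_e^\sigma-t)_+$ by at most $2\epsilon y_e^\sigma$, and belongs to a layer numbered at least $j-1$. The magnitudes in those layers sum to at most $96r^2\Delta_j$. Thus

$$U(y,t)\le U(y^\sigma,t)+192\epsilon r^2\Delta_j<U(y^\sigma,t)+\Delta_j/2.$$

The same holds for $-y$ and $-y^\sigma$. By (25), $|U(y,t)-U(y^\sigma,t)|<\Delta_j/2$. So $y$ determines the sign of every group. This proves the claim, and (i) follows.

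For (ii), let $\rho_0(y)$ be the second smallest of the $2^{rJ}$ numbers $\rho_\sigma(y)$, counted with multiplicity. Put $\rho'_\sigma=\min(\rho_0,\rho_\sigma)$. All these functions are inequality measures. At any point of $R^E$, at most one $\rho'_\sigma$ differs from $\rho_0$. By the claim, $\rho_0>1+\epsilon$ at every feasible profit vector, so each allocation is $\epsilon$-approximate for at most one $\rho'_\sigma$.

Suppose that the algorithm makes at most $q$ evaluations. Fix its random choices and run it on $\rho_0$. It behaves identically on all but at most $q$ of the measures $\rho'_\sigma$, and so succeeds on at most $q+1$ of them. Averaging over the random choices gives $q+1\ge2^{rJ-1}$. □

## 8 A Faster Scheme for the Gini Mean Difference

Let $\Phi_y(t)$ be the fraction of the entries of $y$ that exceed $t$. We normalize the Gini mean difference as

$$G(y)=\frac1{n^2}\sum_{\{e,e'\}}|y_e-y_{e'}|=\int\Phi_y(1-\Phi_y)\,dt, \tag{26}$$

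where the sum is over unordered pairs. The Gini coefficient is $G/\mu$.

The parametric problem of [18] replaces the unknown mean by a guessed number. Here we replace the unknown distribution by a guessed one. Let $Q:R\to[0,1]$ be a nonincreasing step function, equal to $1$ far to the left and to $0$ far to the right. Define

$$\varphi_Q(s)=\int\big(\mathbf 1[s>t]-Q(t)\big)^2\,dt.$$

This is the continuous ranked probability score used in forecasting [12]. Its derivative is $1-2Q(s)$ almost everywhere, so it is convex. Expanding the square gives the known identity

$$\frac1n\sum_e\varphi_Q(y_e)=G(y)+\int(\Phi_y-Q)^2\,dt. \tag{27}$$

In model (I), the left side can be minimized over all allocations in polynomial time, by (F2). To find candidates for $Q$, we use the adaptive bisection of Birman and Solomjak [2].

**Lemma 8.1** *Let $r$ be a power of two. One can list $2^{O(r)}$ nonincreasing step functions $[0,\infty)\to[0,1/2]$ of bounded support in $2^{O(r)}$ time, with the following property. For each nonincreasing $\psi:[0,\infty)\to[0,1/2]$ with $\int\psi\le4$, some listed $\tilde\psi$ satisfies $\int(\psi-\tilde\psi)^2=O(r^{-2})$.*

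**Proof.** Note that $\psi(t)\le4/t$. Starting from $[0,r^2]$, bisect an interval $[\alpha,\beta]$ whenever

$$(\beta-\alpha)(\psi(\alpha)-\psi(\beta))^2>r^{-3}.$$

Suppose that $M\ge2$ intervals of width $\omega$ are bisected. The rightmost $\lfloor M/2\rfloor\ge M/3$ of them lie beyond $\omega M/2$. Adding the decreases of $\psi$ on these intervals gives

$$(M/3)(\omega r^3)^{-1/2}\le\min\{1,\ 8/(\omega M)\}.$$

Hence $M\le5r\min\{(\omega r)^{1/2},(\omega r)^{-1/4}\}$. The widths of bisected intervals are powers of two in $[r^{-3},r^2]$. Summing over them shows that there are $O(r)$ bisections.

On each final interval $[\alpha,\beta)$, let $\tilde\psi$ be the largest number $(j/r)^2$, with $j\ge0$ an integer, that does not exceed $\psi(\beta)$. Put $\tilde\psi=0$ from $r^2$ on. On a final interval the error at $t$ is at most $\psi(\alpha)-\psi(\beta)+2\sqrt{\psi(t)}/r$. Therefore

$$\int(\psi-\tilde\psi)^2\le O(r)\,r^{-3}+\frac8{r^2}\int\psi+\int_{r^2}^\infty\frac{16}{t^2}\,dt=O(r^{-2}).$$

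The function $\tilde\psi$ is described by a binary tree with $O(r)$ leaves and a monotone sequence of $O(r)$ integers in $[0,r]$. There are $2^{O(r)}$ such descriptions. □

**Theorem 8.1** *In model (I), an $\epsilon$-approximate solution of $P_G$ can be found in $2^{O(1/\sqrt\epsilon)}\mathrm{poly}(L)$ time. The same holds for the Gini coefficient if all feasible profits are positive.*

**Proof.** Let $y^*$ be an optimal profit vector. If it is constant, $x^\circ$ is optimal. Otherwise, by trying $O(L)$ powers of two, we may scale the profits so that $1\le G(y^*)<2$.

Let $m$ be a median of $y^*$. By (26), the range of $y^*$ is at most $n^2G(y^*)/(n-1)<4n$. Lemma 2.1 then gives $|m-v|<4n$.

Consider the fractions of entries above $m+t$ and below $m-t$, as functions of $t\ge0$. Both are at most $1/2$, and by (26) both have integral at most $4$. Approximate them by $\tilde\psi^+$ and $\tilde\psi^-$ from Lemma 8.1. Put $Q(m+t)=\tilde\psi^+(t)$ for $t\ge0$, and $Q(m-t)=1-\tilde\psi^-(t)$ for $t>0$. This function is nonincreasing.

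Translating $Q$ by at most $r^{-2}$ changes it by at most $1/r$ in the $L^2$ norm. We may therefore replace $m$ by one of $O(nr^2)$ grid points around $v$. For a suitable $r=O(1/\sqrt\epsilon)$, one of the resulting $2^{O(r)}n$ functions satisfies

$$\int(\Phi_{y^*}-Q)^2\le\epsilon\le\epsilon G(y^*).$$

For this $Q$, a minimizer $y$ of (27) has $G(y)\le(1+\epsilon)G(y^*)$. We minimize (27) for every candidate and return the best allocation found.

For the Gini coefficient, let $y^*$ minimize $G/\mu$, with value $g^*>0$. Try the $O(L/\epsilon)$ relevant powers $\xi$ of $1+\epsilon$. One of them lies in $[(1+\epsilon)g^*,(1+\epsilon)^2g^*]$. Subtract $\xi\mu(y)$ from (27), which leaves it separable and convex. For the correct $Q$, the result is nonpositive at $y^*$, so its minimizer satisfies $G(y)\le\xi\mu(y)$. Finally replace $\epsilon$ by $\epsilon/3$. □

The maximum cut problem on cubic graphs is APX-hard, by reductions of linear size from MAX 3SAT [1], [23]. The gap exponential time hypothesis (Gap-ETH) [7] asserts that, for some $\delta>0$, satisfiable 3-CNF formulas cannot be distinguished in subexponential time from those in which every assignment violates a $\delta$ fraction of the clauses. It therefore implies that, for some $\delta'>0$, a maximum cut of a cubic graph with $N$ vertices cannot be approximated within a factor $1-\delta'$ in $2^{o(N)}$ time.

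**Theorem 8.2** *In model (I), even when $S$ is the set of bases of a partition matroid, $P_G$ has no FPAS unless P = NP. Under Gap-ETH, it has no approximation scheme running in $2^{o(1/\sqrt\epsilon)}\mathrm{poly}(L)$ time.*

**Proof.** Take a cubic graph on the vertices $1,\dots,N$ and an integer $q\ge12$. Put

$$n=qN,\qquad k_i=3(N-i),\qquad a_i=\frac1{n-2k_i-3},\qquad t_i=a_1+\dots+a_{i-1}.$$

For each incidence of an edge with a vertex $i$, create an activity with $x(e)\in\{0,1\}$ and profit $t_i+a_ix(e)$. The two activities of each edge share exactly one unit. The remaining $n-3N$ activities are fixed at $0$, with profit $0$.

Let $d_i$ be the number of units received at vertex $i$. For $t_i\le t<t_i+a_i$, exactly $k_i+d_i$ profits exceed $t$. By (26),

$$n^2G=\sum_ia_i(k_i+d_i)(n-k_i-d_i)=\sum_ia_ik_i(n-k_i)+\frac{3N}2+\sum_ia_id_i(3-d_i). \tag{28}$$

Call a vertex *mixed* if $d_i\in\{1,2\}$. Then (28) is a constant plus twice the sum of $a_i$ over the mixed vertices. We also have $1/n\le a_i\le(1+12/q)/n$, and hence $n^2G\le6N^2$.

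Let $b^*$ be the minimum number of mixed vertices. An $\epsilon$-approximate solution with $\epsilon=1/n^2$ has additive error at most $6/q^2$ in (28). Its number $b$ of mixed vertices therefore satisfies

$$b\le(1+12/q)b^*+3n/q^2\le b^*+15N/q. \tag{29}$$

An allocation with $b$ mixed vertices gives a cut that leaves at most $b$ edges uncut. Indeed, the vertices with $d_i=0$ form an independent set, as do those with $d_i=3$. Start with these as the two sides, and insert each mixed vertex on a side containing at most one of its neighbours.

Conversely, given a cut, send the unit of every cut edge to its end on one fixed side. Each uncut edge then makes at most one vertex mixed. Thus $b^*$ is the minimum number of uncut edges.

A maximum cut has at least $3N/4$ edges, so (29) yields a cut within a factor $1-20/q$ of the maximum. For every fixed $q$ we have $1/\sqrt\epsilon=qN=O(N)$. Both assertions follow. □
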